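# Hessian-Dependent Sample Complexity with Restricted Zeroth-Order Queries: Lower Bounds from Entropy, Gaussian Width and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

For objectives on $\mathbb R^d$ whose Hessian is Lipschitz in Frobenius norm, Hong, Lee and Yu showed that sampling on a union of spheres attains the optimal Hessian-dependent rate, while entry-wise finite differences can be polynomially worse. We ask how much of this gain survives when the queries must come from a simpler set. Under additive Gaussian noise, we prove that $T$ adaptive queries, each describable in $k$ nats by a fixed code, cannot beat the rate of $kT$ entry-wise queries by more than a universal constant. For every Hessian spectrum and $T\ge 64d^2$, this determines up to universal constants the minimax Hessian-weighted risk of gradient estimation with $N\ge4d^2$ admissible query points. It does the same for non-adaptive designs with any given number of random bits.

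We also prove lower bounds for query sets of small Gaussian width, and for rank-$q$ finite differences on $n\times n$ matrices at arbitrary base points. When the Hessian is the identity, the rank restriction multiplies the sample complexity at high accuracy by $\Theta(n/q)$. All three lower bounds hold for simple regret as well, provided $T$ exceeds an explicit polynomial threshold and the strong convexity parameter is at most half the smallest Hessian eigenvalue. They follow from one construction, which turns a denoiser for the query set into a family of hard objectives.

## 1 Introduction

In stochastic zeroth-order optimization, a learner minimizes an unknown function from $T$ noisy evaluations. For strongly convex functions whose Hessian is $\rho$-Lipschitz in Frobenius norm, the minimax simple regret scales as $dT^{-2/3}$ [Yu et al., 2024]. Hong, Lee and Yu [2026], abbreviated HLY below, refined this rate to depend on the eigenvalues $H_1\le\dots\le H_d$ of the Hessian $H$ at the minimizer. To describe their result and ours, define for $k\ge1$

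$$\Gamma_k=\Big(\sum_{i=1}^d\min\{i,k\}^{-2/5}H_i^{-3/5}\Big)^{5/3}\;\asymp\;\Gamma_d+k^{-2/3}\,\Gamma_1. \tag{1}$$

In units of $(\rho/T)^{2/3}$, their Spectrally Grouped Estimator (SGE) attains the optimal rate $\Gamma_d$. Entry-wise finite differences attain only $\Gamma_1$.

The two methods differ greatly in what they query. The entry-wise estimator visits $2d$ fixed points, whereas SGE draws dense random vectors from high-dimensional spheres. One might hope to keep the rate of SGE while using a deterministic design, a short random seed, or low-rank perturbations. We show that the loss from such a simplification is governed by the curve $k\mapsto\Gamma_k$, whose endpoints are the two rates above.

**Table 1:** Order of the $H^{-1}$-risk of gradient estimation, in units of $(\rho/T)^{2/3}$, for $T\ge64d^2$. The last three rows are minimax rates proved here.

| Queries | General $H$ | $H=\mathrm{Id}$ |
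|---|---|---|
| Entry-wise (HLY) | $\Gamma_1$ | $d^{5/3}$ |
| Unrestricted (HLY) | $\Gamma_d$ | $d$ |
| Best set of $N\ge4d^2$ points | $\Gamma_{\log N}$ | $d^{5/3}\min\{d,\log N\}^{-2/3}$ |
| Non-adaptive, $b$ random bits | $\Gamma_{b+\log T}$ | $d^{5/3}\min\{d,b+\log T\}^{-2/3}$ |
| Rank-$q$ differences, $d=n^2$ | $\Gamma_{nq}$ up to logarithms, if $H:X\mapsto H'X$ | $n^{8/3}q^{-2/3}$ |

**Summary of technical contributions.** **(i)** We convert denoisers into hard instances. The information carried by a query is bounded by the error of recovering that query from a noisy copy. **(ii)** We show that, for a suitable denoiser, these errors telescope across the scales of the spectrum. This gives a converse in terms of description length, with no logarithmic loss and a matching estimator. **(iii)** Two other denoisers handle continuous query sets. One gives a bound in terms of Gaussian width. The other handles low-rank differences with no restriction on the base points.

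> **Informal Theorem (Main Result).** Let $N\ge4d^2$ and $T\ge8d$. Among adaptive gradient estimators whose queries lie in a set of $N$ points fixed in advance, the minimax $H^{-1}$-risk under Gaussian noise is
> $$\Theta\Big(\rho^{2/3}T^{-2/3}\Big[\sum_i\min\{i,\log N\}^{-2/5}H_i^{-3/5}\Big]^{5/3}\Big).$$

For the spectrum $H_i=i$ used as an illustration by HLY, matching SGE therefore requires $\log N\gtrsim d/\log^{5/2}d$.

**Related works.** **(i) Unrestricted rates.** The exponent $2/3$ goes back to Polyak and Tsybakov [1990]. Loginov et al. [2026] and Zhang et al. [2026] determine the dimension dependence under higher-order smoothness. These converses, like that of HLY, apply to all algorithms and so cannot separate one query set from another.

**(ii) Restricted designs.** Random sign perturbations are due to Spall [1992], and deterministic versions to Bhatnagar et al. [2003]. Low-rank perturbations are used in model fine-tuning [Chen et al., 2025], under a different noise model. The closest lower bounds are those of Lam, Li and Zhang [2021] for deterministic designs, over a function class containing ours. They obtain $d^{4/3}T^{-2/3}$ for linear estimators and $T^{-2/3}$ for general ones, against an upper bound of $d^{5/3}T^{-2/3}$. Theorem 3.2 gives $d^{5/3}(T\log T)^{-2/3}$ for general estimators. Peng, Tang and Jia [2026] separate deterministic from randomized methods in noiseless nonconvex optimization.

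**(iii) Techniques.** Hard functions built by smoothing the distance to a sample set are familiar in numerical integration [Hinrichs et al., 2014]. Our first denoiser uses exponential weights [Leung and Barron, 2006], analyzed by localization in the style of Catoni [2007]. The telescoping step is a discrete analogue of the I-MMSE relation [Guo et al., 2005]. Geometric weights across spectral groups appear in the converse of HLY. Our upper bound combines orthogonal frames with a Poincaré inequality, as Loginov et al. [2026] do on the sphere.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $\|v\|_A^2=v^\top Av$. The matrix $\nabla^3f[u]$ is the derivative of $\nabla^2f$ along $u$. The vector $Z$ is standard Gaussian. Constants $c,C$, and those in $\asymp$, are universal. Coordinates are taken in an eigenbasis of $H$.

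## 2 Problem Formulation

An algorithm adaptively selects $x_1,\dots,x_T\in\mathbb R^d$ and observes $f(x_t)+w_t$, where the $w_t$ are independent standard Gaussians. We use the assumptions of HLY.

**Assumption 2.1 (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le\rho|x-x'|$ for all $x,x'$.

**Assumption 2.2 (Strong convexity).** $\nabla^2f(x)\succeq M\,\mathrm{Id}$ for all $x$.

**Assumption 2.3 (Bounded minimizer).** The minimizer satisfies $|x^\star|\le R$.

The algorithm knows $H,\rho,M,R$. We consider two tasks.

- In *estimation*, it outputs $\hat g$. Its error is the supremum of the $H^{-1}$-risk $\mathbb E\|\hat g-\nabla f(0)\|^2_{H^{-1}}$ over all $f$ satisfying Assumption 2.1.
- In *optimization*, it outputs $\hat x$. Its error is the supremum of $\mathbb E[f(\hat x)-f(x^\star)]$ over the class $\mathcal F_H$ of functions satisfying all three assumptions and $\nabla^2f(x^\star)=H$.

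Outputs are never restricted. The queries are restricted in one of three ways.

**Description length.** An algorithm has description length $k\ge1$ if there is a probability mass function $Q$ on a finite subset of $\mathbb R^d$ such that, for every $f$ in the relevant class,

$$\frac1T\sum_{t=1}^T\mathbb E\min_p\Big[\log\frac1{Q(p)}+(\rho^2kT)^{1/3}|x_t-p|^2\Big]\le k. \tag{2}$$

Queries chosen adaptively from $N\ge3$ fixed points satisfy (2) with $k=\log N$. So do independent draws from a finitely supported law of entropy at most $k$.

In optimization we also accept (2) with every $x_t$ replaced by $x_t-x^\star$. This covers, with $k=2+2\log N$, methods that add one of $N$ fixed perturbations to iterates whose average mean squared distance to $x^\star$ is at most $(\rho^2T)^{-1/3}$.

**Gaussian width.** All queries lie in a closed set $\mathcal X=-\mathcal X$ containing $0$ and at least one other point. Its width is that of its normalized secants:

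$$\omega=\mathbb E\|Z\|_*,\qquad \|v\|_*=\sup_{x\ne x'\in\mathcal X}\frac{\langle v,x-x'\rangle}{|x-x'|}.$$

**Rank.** Here $\mathbb R^d=\mathbb R^{n\times n}$ and $1\le q\le n$. In each of $T$ rounds, a *rank-$q$ difference algorithm* selects any $x_t,x_t'$ with $\operatorname{rank}(x_t-x_t')\le q$. It observes only the difference of the two noisy values.

## 3 Main Results

We begin with an estimator that attains every point of the curve (1).

**Theorem 3.1 (Achievability).** For every integer $k\ge1$ and $T\ge8d$, Algorithm 1 has estimation error at most $C(\rho/T)^{2/3}\Gamma_k$. It is non-adaptive, uses $k$ random bits, and queries a fixed set of at most $d2^k$ points. If $T\ge4d2^k$, a deterministic variant has the same guarantee.

The next three theorems hold for estimation with any $T\ge1$. They hold for optimization whenever

$$M\le H_1/2\qquad\text{and}\qquad T\ge\max\{\rho^4d^4H_1^{-6},\ d\rho^{-2}R^{-6}\}. \tag{3}$$

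**Theorem 3.2 (Description length).** Every algorithm of description length $k$ has error at least $c\,(\rho/(kT))^{2/3}\,\Gamma_1$.

For continuous query sets we use $\Gamma_*=\max_j j^{5/3}/H_j$. It satisfies $\Gamma_*\le\Gamma_1\le(1+\log d)^{5/3}\Gamma_*$.

**Theorem 3.3 (Gaussian width).** Every algorithm whose queries lie in a set of width $\omega$ has error at least $c\,(\rho/(\omega^2T))^{2/3}\,\Gamma_*$.

**Theorem 3.4 (Rank).** Every rank-$q$ difference algorithm has error at least $c\,(\rho/(nqT))^{2/3}\,\Gamma_*$.

Together with the unrestricted converse of HLY, these give the following characterizations, proved in Appendix B.

**Corollary 3.5 (Points and random bits).** The minimax estimation error is of order

- **(a)** $(\rho/T)^{2/3}\Gamma_{\log N}$ among algorithms confined to some set of $N$ points, if $N\ge4d^2$ and $T\ge8d$;
- **(b)** $(\rho/T)^{2/3}\Gamma_{b+\log T}$ among non-adaptive designs generated from $b\ge0$ random bits, if $T\ge64d^2$.

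Non-adaptivity is needed in (b), because an adaptive algorithm can extract random bits from the noise.

**Corollary 3.6 (Low-rank differences).** Suppose $H$ acts on matrices by $X\mapsto H'X$. Among rank-$q$ difference algorithms, the minimax error divided by $(\rho/T)^{2/3}$ lies between

$$c\big(\Gamma_d+(nq)^{-2/3}\Gamma_*\big)\qquad\text{and}\qquad C\,\Gamma_{nq}.$$

This holds in estimation for $T\ge8d$. It holds in optimization if $M\le H_1/2$ and $T$ is large enough in terms of $H,\rho,M,R$.

The two bounds differ by at most $C(1+\log d)^{5/3}$. If $H'$ has eigenvalues $j^\gamma$ with $0\le\gamma\ne5/3$, they agree up to a constant depending on $\gamma$. For $H=\mathrm{Id}$, both are of order $d\,(n/q)^{2/3}$.

## 4 Proof of Main Results

### 4.1 Algorithm Overview

The estimator splits the spectrum into blocks of at most $k$ coordinates and samples the vertices of a cube in each block.

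> **Algorithm 1 (BlockSignEst).**
>
> 1. Partition $[d]$ into the nonempty blocks among $[2^j,2^{j+1})\cap[1,\min\{k,d\}]$ for $j\ge0$ and $(jk,(j+1)k]\cap[d]$ for $j\ge1$. For a block $K$, put $c_K=|K|/H_{\min K}$.
> 2. Draw one uniform $\sigma\in\{\pm1\}^k$. Perform the remaining steps for each block $K$, with $s=|K|$.
> 3. Let $\nu$ be the power of two in $[s,2s)$. Take $s$ rows of a Hadamard matrix of order $\nu$ and multiply the $i$-th by $\sigma_i$. Call the columns $u_1,\dots,u_\nu\in\{\pm1\}^K$.
> 4. Round $\frac T2c_K^{3/5}/\sum_{K'}c_{K'}^{3/5}$ up to a multiple $T_K$ of $2\nu$, and put $\tau=(\rho^2T_K)^{-1/6}$.
> 5. Query each of $\pm\tau u_j$ exactly $T_K/(2\nu)$ times. Let $\bar y_j$ be half the difference of the two sample means. Return $\hat g_K=(\nu\tau)^{-1}\sum_j\bar y_ju_j$ on this block.

The deterministic variant takes $\nu=2^s$ and lets the $u_j$ list all vertices of the cube.

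### 4.2 Proof of Theorem 3.1

The following lemma is proved in Appendix A.

**Lemma 4.1.** Let $\varphi:\mathbb R^s\to\mathbb R$ be odd, satisfy Assumption 2.1 with $\rho=1$, and have $\nabla\varphi(0)=0$. For uniform $\sigma\in\{\pm1\}^s$, we have $\mathbb E\varphi(\sigma)^2\le Cs$.

On a block $K$, apply the lemma to

$$\varphi(u)=\frac1{\rho\tau^3}\Big[\frac{f(\tau u)-f(-\tau u)}2-\tau\langle\nabla f(0),u\rangle\Big].$$

In both variants $\sum_ju_ju_j^\top=\nu\,\mathrm{Id}$, so the linear part of $f$ is recovered exactly. The remaining noiseless error is $\rho\tau^2\nu^{-1}\sum_j\varphi(u_j)u_j$. Its squared norm is at most $\rho^2\tau^4\nu^{-1}\sum_j\varphi(u_j)^2$, which has mean at most $C\rho^2\tau^4s$. The noise contributes $s/(T_K\tau^2)$. The $H^{-1}$-risk is therefore at most

$$C\sum_Kc_K(\rho/T_K)^{2/3}\le C(\rho/T)^{2/3}\Big(\sum_Kc_K^{3/5}\Big)^{5/3}.$$

A dyadic block starting at $2^j$ has $c_K^{3/5}\le2\sum_{2^{j-1}<i\le2^j}i^{-2/5}H_i^{-3/5}$. A block starting at $jk+1$ has $c_K^{3/5}\le k^{-2/5}\sum_{(j-1)k<i\le jk}H_i^{-3/5}$. Thus $\sum_Kc_K^{3/5}\le3\Gamma_k^{3/5}$.

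Rounding adds at most $4d$ queries, or $2d2^k$ in the deterministic variant, so the budget is respected. All queries are vertices of at most $d$ fixed cubes of dimension at most $k$. ∎

### 4.3 From Denoisers to Hard Instances

#### 4.3.1 A Single-Scale Building Block

Call $\Psi:\mathbb R^d\to\mathbb R$ a *potential* if it is even and convex and its gradient $D$ is 1-Lipschitz. Let $\bar\Psi(y)=\mathbb E\Psi(y+Z)$ and $\bar D=\nabla\bar\Psi$. Define

$$\Phi(z,a)=\langle z,a\rangle-\tfrac12\big[\bar\Psi(2z+a)-\bar\Psi(2z-a)\big].$$

Writing $\xi=a+Z$, we have

$$\nabla_a\Phi(z,a)=\frac12\sum_\pm\mathbb E_Z\big[z-D(2z\pm\xi)\big],\qquad \nabla_z\Phi(0,a)=a-2\bar D(a). \tag{4}$$

These two identities explain the construction. Suppose $D$ approximately recovers $z$ from $2z+\xi$, both at the query points and at $z=0$. Then the observed values of $\Phi(\cdot,a)$ barely depend on $a$, although its gradient at the origin is close to $a$.

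**Lemma 4.2.** The function $\Phi$ is smooth and odd in $z$, and

$$|\nabla_z\Phi|\le|a|,\qquad\|\nabla_z^2\Phi\|_{\rm op}\le2,\qquad\|\nabla_z^3\Phi[u]\|_{\rm F}\le8|u|.$$

The map $\nabla_a\Phi$ is 1-Lipschitz in each argument, and $\nabla_z\Phi$ is 1-Lipschitz in $a$.

*Proof.* Oddness holds because $\bar\Psi$ is even. Let $A_\pm=\nabla^2\bar\Psi(2z\pm a)$, so that $0\preceq A_\pm\preceq\mathrm{Id}$. Then

$$\nabla_z^2\Phi=2(A_--A_+),\qquad\nabla_a^2\Phi=\tfrac12(A_--A_+),\qquad\nabla_z\nabla_a\Phi=\mathrm{Id}-A_+-A_-.$$

Together with $\Phi(z,0)=0$, these give every claim except the third-derivative bound.

For that bound, differentiating the Gaussian density gives $\nabla^3\bar\Psi(y)[u]=\mathbb E[(\nabla^2\Psi(y+Z)u)Z^\top]$. The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, yields

$$\|\nabla^3\bar\Psi(y)[u]\|_{\rm F}^2\le\mathbb E|\nabla^2\Psi(y+Z)u|^2\le|u|^2.$$

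The chain rule supplies the factor 8. ∎

The next lemma shows that the Lipschitz requirement costs nothing in denoising error.

**Lemma 4.3.** Let $\Psi^0$ be finite, even and convex. Its Moreau envelope $\Psi(y)=\min_p\{\Psi^0(p)+\frac12|y-p|^2\}$ is a potential. For all $z,\xi$ and all $v\in\partial\Psi^0(z+\xi)$,

$$|D(2z+\xi)-z|\le|v-z|.$$

*Proof.* The envelope is even and convex, its gradient is 1-Lipschitz, and $D(y)\in\partial\Psi^0(y-D(y))$ [Moreau, 1965]. Put $u=D(2z+\xi)$. Monotonicity of $\partial\Psi^0$ gives $\langle u-v,z-u\rangle\ge0$. Equivalently, $|u-z|^2\le\langle v-z,u-z\rangle$. ∎

#### 4.3.2 A Dyadic Hessian-Adapted Construction

We assign a level $\ell(i)$ to each coordinate, and choose an active set $\mathcal I$ and a number $\bar H$. Two choices will be used.

- *Multiscale:* $\ell(i)=\lfloor\frac1{10}\log_2(H_i/H_1)\rfloor$, $\mathcal I=[d]$ and $\bar H=2^{10}H_1$.
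- *Single-scale:* $\ell(i)=0$, $\mathcal I=[j]$ and $\bar H=H_j$, where $j$ attains $\Gamma_*$.

In both cases $2^{10\ell(i)}H_1\le H_i$ for all $i$, and $H_i\le2^{10\ell(i)}\bar H$ for $i\in\mathcal I$. Put

$$S=\sum_{i\in\mathcal I}2^{-6\ell(i)}\in[1,d],\qquad\|v\|_\circ^2=\sum_{i\in\mathcal I}2^{-6\ell(i)}v_i^2.$$

The quantity $S^{5/3}/\bar H$ is at least $2^{-10}\Gamma_1$ in the multiscale case and equals $\Gamma_*$ in the single-scale case.

Fix a parameter $B\ge T$. For $0\le\ell\le J=\ell(d)$, let $P_\ell$ project onto the coordinates of level $\ell$, and define

$$r=\Big(\frac S{\rho^2B}\Big)^{1/6},\qquad\tau_\ell=2^\ell r,\qquad W_\ell=\sum_{m\ge\ell}2^{(\ell-m)/2}P_m,\qquad L_\ell=\frac{W_\ell}{\tau_\ell}.$$

With $L_{J+1}=0$, these matrices satisfy

$$\sum_\ell W_\ell^2\preceq2\,\mathrm{Id},\qquad L_{\ell+1}^2\preceq\tfrac12L_\ell^2. \tag{5}$$

Let the coordinates $\theta_i$, $i\in\mathcal I$, be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, and set the other coordinates to zero. We use three standard facts about this prior.

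- Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,u\rangle}\le e^{|u|^2/2}$.
- The prior is 1-strongly log-concave, so every 1-Lipschitz $F$ satisfies $\mathbb P(F>\mathbb EF+u)\le e^{-u^2/2}$ for $u\ge0$ [Ledoux, 2001].
- Suppose round $t$ returns $m_t(\theta)$ plus independent Gaussian noise of variance at least 1, where the smooth function $m_t$ is chosen from the past. The van Trees inequality [Gill and Levit, 1995] gives, for any estimator and any $i\in\mathcal I$,

$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\Big(\pi^2+\sum_t\mathbb E(\partial_im_t(\theta))^2\Big)^{-1}. \tag{6}$$

Given potentials $\Psi_0,\dots,\Psi_J$, define

$$h_\theta(x)=\frac\rho{16}\sum_\ell\tau_\ell^3\,\Phi_\ell(L_\ell x,P_\ell\theta),\qquad\Delta(x,\theta)=\big(\nabla_a\Phi_\ell(L_\ell x,P_\ell\theta)\big)_{\ell=0}^J.$$

By Lemma 4.2 and (5), the vector $\Delta$ is 1-Lipschitz in $\theta$ and $(\sqrt2/r)$-Lipschitz in $x$. The hard instance for estimation is $h_\theta$. For optimization it is

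$$f_\theta(x)=\tfrac12x^\top Hx+h_\theta(x-x_\theta),\qquad x_\theta=-H^{-1}\nabla h_\theta(0).$$

Run the algorithm on this random instance. Let $\Delta_t=\Delta(x_t,\theta)$ for a value query, and $\Delta_t=\Delta(x_t,\theta)-\Delta(x_t',\theta)$ for a difference query.

**Proposition 4.4.** Suppose that

$$\text{(i)}\ \ \sum_\ell\mathbb E|\bar D_\ell(P_\ell\theta)|^2\le\frac S{200},\qquad\text{(ii)}\ \ \sum_t\mathbb E\big(1+|\Delta_t|^2\big)\le B.$$

For optimization, assume also (3). Then the algorithm has error at least $c(\rho/B)^{2/3}S^{5/3}/\bar H$.

*Proof.* **Smoothness.** We have $\nabla^3h_\theta[u]=\frac\rho{16}\sum_\ell W_\ell\,\nabla_z^3\Phi_\ell[W_\ell u]\,W_\ell$. For any matrix $Y$, Lemma 4.2, Cauchy–Schwarz and (5) give

$$\langle\nabla^3h_\theta[u],Y\rangle\le\frac\rho2\sum_\ell|W_\ell u|\,\|W_\ell Y\|_{\rm F}\le\rho|u|\,\|Y\|_{\rm F}.$$

Hence both instances satisfy Assumption 2.1.

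**Gradients.** Let $A=\sum_\ell\tau_\ell P_\ell$. For any vectors $v_0,\dots,v_J$, we can write $\sum_\ell\tau_\ell^2W_\ell v_\ell=A^2v$, where

$$P_mv=\sum_{\ell\le m}2^{5(\ell-m)/2}P_mv_\ell,\qquad\text{so that}\qquad|v|^2\le\tfrac{32}{31}\sum_\ell|v_\ell|^2.$$

Take $v_\ell=\nabla_z\Phi_\ell(L_\ell x,P_\ell\theta)$. Then $\nabla h_\theta(x)=\frac\rho{16}A^2v(x,\theta)$, where $|v|\le2\sqrt d$ and $v$ is 2-Lipschitz in $\theta$. By (4) and hypothesis (i),

$$v(0,\theta)=\theta-\zeta,\qquad\mathbb E|\zeta|^2\le5\sum_\ell\mathbb E|\bar D_\ell(P_\ell\theta)|^2\le\frac S{40}. \tag{7}$$

**Membership in $\mathcal F_H$.** This step is needed only for optimization. Condition (3) gives $r\le R$ and $\rho r\sqrt d\le H_1$. The choice of levels gives $\|H^{-1}A^j\|_{\rm op}\le r^j/H_1$ for $0\le j\le10$. Therefore

$$\nabla^2h_\theta\succeq-\frac\rho8\sum_\ell\tau_\ell W_\ell^2\succeq-\frac\rho4A\succeq-\frac H4,$$

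and the gradient bounds above give, at every $x$,

$$|x_\theta|\le\frac r8,\qquad|(\partial_\theta x_\theta)^\top\nabla h_\theta(x)|\le\frac{\rho^2r^4\sqrt d}{64H_1}\le\frac{\rho r^3}{64}. \tag{8}$$

Thus $\nabla^2f_\theta\succeq H/2\succeq M\,\mathrm{Id}$. By construction $\nabla f_\theta(x_\theta)=0$. Since $h_\theta$ is odd, $\nabla^2f_\theta(x_\theta)=H$. So $f_\theta\in\mathcal F_H$, and with $\hat g=-H\hat x$,

$$f_\theta(\hat x)-f_\theta(x_\theta)\ge\tfrac14\|\hat x-x_\theta\|_H^2=\tfrac14\|\hat g-\nabla h_\theta(0)\|_{H^{-1}}^2.$$

In both tasks it remains to bound the risk of estimating $\nabla h_\theta(0)$.

**Information.** The weights in $\|\cdot\|_\circ$ cancel the factors $\tau_\ell^3/r^3$. In estimation, the mean $m_t$ of observation $t$ therefore satisfies $\|\nabla_\theta m_t\|_\circ\le\frac{\rho r^3}{16}|\Delta_t|$.

In optimization there are two further contributions at each of the at most two points queried. The shift by $x_\theta$ changes $\Delta$ by at most $\sqrt2/8$, and the chain rule adds the term bounded in (8). So in all cases

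$$\|\nabla_\theta m_t\|_\circ\le\frac{\rho r^3}{16}\big(|\Delta_t|+1\big).$$

By (ii), $\sum_t\mathbb E\|\nabla_\theta m_t\|_\circ^2\le\rho^2r^6B/128=S/128$. Average (6) with weights $2^{-6\ell(i)}/S$ and apply Jensen's inequality. Every estimator then satisfies

$$\mathbb E\|\hat\theta-\theta\|_\circ^2\ge\frac S{\pi^2+1/128}\ge\frac S{10}.$$

Take $\hat\theta=\frac{16}\rho A^{-2}\hat g$. Using (7) and $H_i\le2^{10\ell(i)}\bar H$ on $\mathcal I$,

$$\mathbb E\|\hat g-\nabla h_\theta(0)\|_{H^{-1}}^2\ge\frac{\rho^2r^4}{256\bar H}\,\mathbb E\|\hat\theta-\theta+\zeta\|_\circ^2\ge\frac{\rho^2r^4}{256\bar H}\Big(\frac S{20}-\frac S{40}\Big).$$

Finally, $\rho^2r^4S=(\rho/B)^{2/3}S^{5/3}$. ∎

### 4.4 Proof of Theorem 3.2

Use the multiscale choice with $B=C_0kT$, where $C_0\ge1$ is fixed below. With $\eta=10^{-5}$, replace $Q$ by the symmetric law

$$Q'(p)=(1-\eta)\mathbf 1\{p=0\}+\tfrac\eta2\big(Q(p)+Q(-p)\big),$$

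and write $\kappa(p)=\log(1/Q'(p))$. Let $\Psi_\ell$ be the Moreau envelope of the even convex function

$$\Psi_\ell^0(y)=8\log\sum_pQ'(p)\exp\Big(\frac{\langle y,L_\ell p\rangle}8-\frac{|L_\ell p|^2}{16}\Big).$$

**The errors telescope.** Fix $x$ in the support of $Q'$ and define

$$V_\ell=\sum_pQ'(p)\,e^{-|L_\ell(p-x)|^2/16}.$$

Then $V_0\ge Q'(x)$ and $V_{J+1}=1$. At level $\ell$, put $u_p=L_\ell(p-x)$ and $\xi=P_\ell\theta+Z$. The vector $\nabla\Psi^0_\ell(L_\ell x+\xi)-L_\ell x$ is the average of the $u_p$ under weights proportional to $Q'(p)e^{\langle\xi,u_p\rangle/8-|u_p|^2/16}$. Jensen's inequality for $u\mapsto e^{|u|^2/64}$ gives

$$|\nabla\Psi_\ell^0(L_\ell x+\xi)-L_\ell x|^2\le64\log\frac{\sum_pQ'(p)\,e^{\langle\xi,u_p\rangle/8-3|u_p|^2/64}}{\sum_pQ'(p)\,e^{\langle\xi,u_p\rangle/8-|u_p|^2/16}}.$$

Now take expectations over $\xi$. Since $\mathbb Ee^{\langle\xi,u\rangle/8}\le e^{|u|^2/64}$, the expected logarithm of the numerator is at most $\log\sum_pQ'(p)e^{-|u_p|^2/32}$. By (5), this is at most $\log V_{\ell+1}$. The logarithm of the denominator is convex in the centered vector $\xi$, so its expectation is at least $\log V_\ell$. Summing over levels,

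$$\sum_\ell\mathbb E\big|\nabla\Psi_\ell^0(L_\ell x+P_\ell\theta+Z)-L_\ell x\big|^2\le64\sum_\ell\log\frac{V_{\ell+1}}{V_\ell}\le64\,\kappa(x). \tag{9}$$

At $x=0$, Lemma 4.3 and (9) bound the left side of (i) by $64\kappa(0)\le1/200$. So (i) holds. For general $x$ in the support, the same lemma, (4) and the symmetry of $\xi$ give $\mathbb E|\Delta(x,\theta)|^2\le64\kappa(x)$.

**Adaptive queries.** The queries may depend on $\theta$, so we need a bound that is uniform over the support. By concentration, for $u\ge0$,

$$\mathbb P\big(|\Delta(p,\theta)|>10\sqrt{\kappa(p)}+u\big)\le Q'(p)\,e^{-u^2/2}.$$

A union bound shows that $\Xi=\max_p\big(|\Delta(p,\theta)|-10\sqrt{\kappa(p)}\big)_+$ has $\mathbb E\Xi^2\le2$. For every $t$ and every $p$ in the support of $Q$,

$$|\Delta_t|\le\Xi+10\sqrt{\log(2/\eta)+\log(1/Q(p))}+\sqrt2\,|x_t-p|/r.$$

In optimization, replacing $x_t$ by $x_t-x^\star$ on the right changes it by less than 1, by (8).

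Since $S\ge1$, we have $r^{-2}\le C_0^{1/3}(\rho^2kT)^{1/3}$. Condition (2) now gives $\sum_t\mathbb E(1+|\Delta_t|^2)\le C_1C_0^{1/3}kT$ for a universal $C_1\ge1$. Hypothesis (ii) holds with $C_0=C_1^{3/2}$, and Proposition 4.4 completes the proof. ∎

### 4.5 Proof of Theorem 3.3

Use the single-scale choice, for which $L_0=\mathrm{Id}/r$. Let $\Psi$ be the Moreau envelope of

$$\Psi^0(y)=\max_{p\in\mathcal X/r}\Big\{\langle y,p\rangle-\tfrac12|p|^2-\tfrac{\lambda^2}2\mathbf 1\{p\ne0\}\Big\}.$$

Fix $z\in\mathcal X/r$. A maximizer $v$ at $y=z+\xi$ exists and is a subgradient. Comparing it with $p=z$ gives $\frac12|v-z|^2\le\|\xi\|_*|v-z|+\lambda^2/2$, and hence

$$|v-z|\le2\|\xi\|_*+\lambda. \tag{10}$$

When $z=0$, a nonzero maximizer must satisfy $\|\xi\|_*|v|-\frac12|v|^2\ge\lambda^2/2$. In that case, therefore,

$$|v|\le2\|\xi\|_*\,\mathbf 1\{\|\xi\|_*\ge\lambda\}. \tag{11}$$

The coordinates of $\theta$ are independent, symmetric and bounded by 1. The contraction principle gives $\mathbb E\|\theta\|_*\le\sqrt{\pi/2}\,\omega$. Since $\|\cdot\|_*$ is 1-Lipschitz, the vector $\xi=\theta+Z$ satisfies $\mathbb P(\|\xi\|_*>3\omega+2u)\le2e^{-u^2/2}$. Also $\omega\ge\sqrt{2/\pi}$.

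Take $\lambda$ to be a large universal multiple of $\omega$. Then (11) and Lemma 4.3 give (i). By (4), (10) and the same lemma, every query satisfies $|\Delta_t|\le2\|\theta\|_*+2\omega+\lambda$. None of these bounds depends on $r$, so (ii) holds with $B=C\omega^2T$. Apply Proposition 4.4. ∎

### 4.6 Proof of Theorem 3.4

Use the single-scale choice and, for $y\in\mathbb R^{n\times n}$, set

$$\Psi(y)=\tfrac14|y|^2-\tfrac{\lambda^2}4\log\det\big(\mathrm{Id}+y^\top y/\lambda^2\big).$$

Then $D(y)=\frac12(y-G(y))$, where $G(y)=y(\mathrm{Id}+y^\top y/\lambda^2)^{-1}$.

We control $G$ by a resolvent argument familiar from random matrix theory. Put

$$\tilde y=\begin{pmatrix}0&y\\y^\top&0\end{pmatrix},\qquad U_y=(\mathrm{Id}+\mathrm i\,\tilde y/\lambda)^{-1}.$$

The real part of $\tilde yU_y$ is $\widetilde{G(y)}$, and

$$\tilde yU_y-\tilde y'U_{y'}=U_y(\tilde y-\tilde y')U_{y'}. \tag{12}$$

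The spectral theorem gives $\|U_y\|_{\rm op}\le1$, $\|\tilde yU_y\|_{\rm op}\le\lambda$ and $\|\mathrm{Id}-U_y\|_{\rm op}\le\|y\|_{\rm op}/\lambda$. Identity (12) has three consequences.

1. The map $G$ is 1-Lipschitz. So $D$ is monotone and 1-Lipschitz, and $\Psi$ is a potential.
2. If $\operatorname{rank}(y-y')\le q$, the matrix in (12) has rank at most $2q$ and operator norm at most $2\lambda$. Hence $|G(y)-G(y')|\le2\lambda\sqrt q$, however large $y$ and $y'$ are.
3. For all $y,y'$, we have $|D(y)-D(y')|\le(\|y\|_{\rm op}+\|y'\|_{\rm op})\,|y-y'|/(2\lambda)$.

Since $D$ is odd, $\bar D(\theta)=\mathbb E_Z[D(\theta+Z)-D(Z)]$. The third consequence and $|\theta|^2\le S$ give

$$|\bar D(\theta)|\le\frac{\sqrt S}{2\lambda}\big(\|\theta\|_{\rm op}+2\,\mathbb E\|Z\|_{\rm op}\big).$$

For unit vectors $u,v$, both $u^\top\theta v$ and $u^\top Zv$ are 1-sub-Gaussian. A union bound over $1/4$-nets of the sphere gives $\mathbb E\|\theta\|_{\rm op}^2+\mathbb E\|Z\|_{\rm op}^2\le Cn$. So (i) holds when $\lambda^2$ is a large universal multiple of $n$.

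Finally, (4) becomes $\nabla_a\Phi(z,a)=\frac14\sum_\pm\mathbb E_ZG(2z\pm\xi)$. The second consequence gives $|\Delta_t|\le\lambda\sqrt q$ in every round. So (ii) holds with $B=(1+\lambda^2q)T\le CnqT$. Apply Proposition 4.4. ∎

## 5 Conclusion and Future Work

The sample savings over entry-wise estimation are at most proportional to the description length of a query. For gradient estimation with $N\ge4d^2$ admissible points, this limit and the unrestricted converse together give the exact order of the risk for every spectrum. Our bounds leave a logarithmic gap for smaller point sets, and for the width and rank restrictions when $\Gamma_*\ll\Gamma_1$. It also remains open whether Theorem 3.3 extends, like Theorem 3.4, to differences taken at arbitrary base points.

## A Proof of Lemma 4.1

We first bound $|\mathbb E\nabla\varphi(\sigma)-\nabla\varphi(0)|$. By mollification, we may assume in this step that $\varphi$ is smooth. For a unit vector $v$, put $\psi=\langle v,\nabla\varphi\rangle$, so that $\|\nabla^2\psi\|_{\rm F}\le1$. Let $U$ be uniform on $[-1,1]^s$. Integration by parts gives

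$$\Big|\frac{d}{dt}\mathbb E\psi(x+tU)\Big|=t\,\Big|\sum_i\mathbb E\Big[\frac{1-U_i^2}2\,\partial_{ii}\psi(x+tU)\Big]\Big|\le\frac{t\sqrt s}2.$$

Hence $|\mathbb E\psi(x+tU)-\psi(x)|\le t^2\sqrt s/4$. The vectors $\sigma+U$ and $2U$ have the same law, so $|\mathbb E\psi(\sigma)-\psi(0)|\le\frac54\sqrt s$. Thus $|\mathbb E\nabla\varphi(\sigma)|\le\frac54\sqrt s$.

Next we use the Poincaré inequality on the cube,

$$\mathbb E|F-\mathbb EF|^2\le\tfrac14\sum_i\mathbb E|F(\sigma)-F(\sigma^{(i)})|^2,$$

where $\sigma^{(i)}$ has its $i$-th sign flipped. Oddness gives $\nabla^2\varphi(0)=0$, so $\|\nabla^2\varphi(\sigma)\|_{\rm F}^2\le s$. By Taylor's theorem,

$$|\nabla\varphi(\sigma)-\nabla\varphi(\sigma^{(i)})|\le2|\nabla^2\varphi(\sigma)e_i|+2,$$

$$|\varphi(\sigma)-\varphi(\sigma^{(i)})|\le2|\partial_i\varphi(\sigma)|+2|\partial_{ii}\varphi(\sigma)|+\tfrac43.$$

The first bound shows that $\nabla\varphi(\sigma)$ has total variance at most $4s$, so $\mathbb E|\nabla\varphi(\sigma)|^2\le6s$. Since $\mathbb E\varphi(\sigma)=0$, the second gives $\mathbb E\varphi(\sigma)^2\le3(6s+s+s)$. ∎

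## B Proofs of the Corollaries

**The unrestricted converse.** Let $d_j$ count the eigenvalues in $[\lambda_j,2\lambda_j)$, where the $\lambda_j$ form a dyadic sequence. HLY prove that, for all sufficiently large $T$, every algorithm has error at least

$$c(\rho/T)^{2/3}\Big(\sum_j(d_j/\lambda_j)^{3/5}\Big)^{5/3}.$$

This is their Theorem 3.3 for optimization and their Corollary G.1 for estimation. The sum of $i^{-2/5}$ over any $d_j$ distinct indices is at most $\frac53d_j^{3/5}$. So their bound is at least $c(\rho/T)^{2/3}\Gamma_d$.

In estimation, this bound extends to every $T$ by scaling. The function $\sqrt m\,f(m^{-1/6}x)$ satisfies Assumption 2.1 whenever $f$ does, and one query to it can be simulated by $m$ queries to $f$. Its gradient at zero is $m^{1/3}\nabla f(0)$. An estimator with $T$ queries and error $\mathcal E$ thus yields one with $mT$ queries and error at most $m^{-2/3}\mathcal E$. Now take $m$ large.

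**Proof of Corollary 3.5.** A non-adaptive design with $b$ random bits has at most $2^bT$ possible query points. Both lower bounds therefore follow from Theorem 3.2, the unrestricted converse and (1).

For the upper bound in (a), use Theorem 3.1 with $k=\lfloor\log_2(N/d)\rfloor\ge\frac12\log_2N$. For (b), let $k_0=\lfloor\log_2(T/(4d))\rfloor\ge\frac12\log_2T$. Use the randomized variant with $k=b$ if $b\ge k_0$, and the deterministic variant with $k=k_0$ otherwise. ∎

**Proof of Corollary 3.6.** A difference query can be simulated by two value queries. The lower bound thus follows from Theorem 3.4 and the unrestricted converse.

For the upper bound, let $v_j$ be the eigenvectors of $H'$ in increasing order of eigenvalue. Order the eigenbasis $v_je_l^\top$ of $H$ first by $j$. With $k=nq$, each block of Algorithm 1 involves at most $q$ of the $v_j$. The algorithm then uses only rank-$q$ differences, which proves the claim for estimation.

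For optimization, first localize the minimizer. Put $L=H_d+2\rho R$. Spend half the budget on $\lceil\log^2T\rceil$ steps of gradient descent from the origin, with step size $1/L$ and projection onto the ball of radius $R$. Estimate each gradient by Algorithm 1 with $k=1$, which uses rank-one differences.

On this ball, the exact step is a $(1-M/L)$-contraction that fixes $x^\star$. Each gradient error consists of a bounded bias and a Gaussian term, both of scale $O((T/\log^2T)^{-1/3})$. Here and below, constants may depend on $H,\rho,M,R$. With probability $1-o(1/T)$, all these errors are at most $T^{-0.3}$, and the last iterate $x_{\rm B}$ is within $T^{-1/4}$ of $x^\star$.

Use the remaining budget to obtain $\hat g$ at $x_{\rm B}$ with $k=nq$. Let $\hat x$ be the $\|\cdot\|_H$-projection of $x_{\rm B}-H^{-1}\hat g$ onto the Euclidean ball of radius $T^{-1/4}$ about $x_{\rm B}$. On the localization event, $\nabla f(x_{\rm B})=H(x_{\rm B}-x^\star)+O(T^{-1/2})$, and Taylor's theorem gives

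$$f(\hat x)-f(x^\star)\le\tfrac12\|\hat x-x^\star\|_H^2+O(T^{-3/4})\le\|\hat g-\nabla f(x_{\rm B})\|_{H^{-1}}^2+O(T^{-3/4}).$$

Off this event the regret is $O(1)$, so its contribution is $o(1/T)$. Theorem 3.1 completes the proof. ∎
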